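# From Noisy Data to Exact Emulation: Integral Sliding Mode Control of Nonlinear Networks under Energy-Bounded Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when a controller built from noisy data can make an unknown plant, subject to bounded matched perturbations, behave exactly like an unperturbed model from a prescribed set. We call this *emulation*. It transfers to the true plant every guarantee on the state that holds for the prescribed set. The plants evolve in continuous time, with a known dictionary of possibly unmatched nonlinearities and an unknown constant input matrix. Online state measurements are exact and switching is ideal.

We first consider compact convex model sets with nonempty interior and full-rank input matrices. On the interior of such a set, every emulating controller must enforce an integral sliding mode (ISM) with constant coefficients. When the set comes from an energy bound on the data errors, one explicit regression gives a sliding variable under which every consistent plant behaves as an unperturbed consistent plant. This sliding variable is unique if there are fewer inputs than states. Moreover, one such data set emulates another if and only if a linear matrix inequality holds, in which the recorded inputs do not appear. Emulation composes over arbitrary topologies without a small-gain condition. Under sample-wise bounds, or any other unitarily invariant bound, lossless rejection can be impossible for every controller.

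**Index Terms:** Data-driven control, integral sliding mode control, data informativity, large-scale networks.

## I. Introduction

Direct data-driven control now offers many designs that are certified for all models consistent with a noisy experiment. Deploying them raises two difficulties: *(i)* the plant is driven by persistent perturbations that the certificate does not cover, and *(ii)* these perturbations also act during the experiment.

When the model is known, *integral sliding mode (ISM)* control [2] resolves the first difficulty for matched perturbations. The designer chooses any ideal controller for the nominal model, and a discontinuous term makes the perturbed plant follow that model from the initial time. The two designs do not interfere.

Samari, Incremona, Ferrara and Lavaei [1] brought this separation to unknown nonlinear networks. They need exact data from unperturbed subsystems, matched nonlinearities and known couplings. They also explain why corrupted data are hard to handle: the sliding dynamics retain a residual, nonlinearity cancellation becomes inexact, and the input matrix cannot be recovered. A sliding mode built on such data *changes* the plant, and may invalidate the certificate of the ideal controller. This paper asks whether the separation survives.

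### A. Related Work on Data-Based Robust Control

The informativity framework [3] asks whether one controller achieves a given objective for all consistent models. Under energy bounds these models form a matrix ellipsoid [4], [5], including when the inputs are corrupted [6], [7]. Conditions are derived one objective at a time. For quadratic stabilization of linear systems, [4] separates the computation of the Lyapunov function from that of the gain. For nonlinear systems, noisy data have been used for approximate cancellation [8], input-to-state stabilization [9] and compositional stabilization [10]. These designs do not exactly reject arbitrary bounded perturbations.

We instead compare data sets for all objectives at once, in the spirit of Blackwell's comparison of statistical experiments [11]. Inclusion of the consistent sets, which the matrix S-lemma decides [4], is sufficient for such a comparison. It turns out not to be necessary.

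### B. Related Work on Data-Based Sliding Mode Control

The work [12] uses noisy and perturbed data to obtain semiglobal guarantees for single-input systems whose actuated coordinate is known. In that setting it needs no bound on the input noise. The work [13] designs a data-driven ISM controller that matches the output of a square linear plant to a reference model. The invariant zeros of the plant are poles of its sliding motion.

In the model-based setting, [14] and [15] choose the integral manifold so that unmatched perturbations are not amplified in the Euclidean norm. This is the closest precedent for our lossless property, but it requires a known input matrix. Our necessity result resembles the internal model principle [16], in that robustness forces a controller structure.

### C. Main Contribution

Under the hypotheses summarized in the abstract, we prove the following.

1. **ISM control is necessary and sufficient for emulation** (Theorem 1). Adaptive, nonlinear and even noncausal controllers gain nothing.
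2. **Under an energy bound, exact rejection costs no robustness** (Theorem 2). One sliding variable serves all ideal controllers, and no Lyapunov function is involved.
3. **The state data alone decide which experiment emulates which** (Theorem 3). The test is a linear matrix inequality (LMI) with one scalar unknown.
4. **The local tests are exact for networks** (Theorem 4). As an application, Corollary 1 extends the global result of [1] to noisy, perturbed data and unknown couplings.

Proposition 1 shows that the form of the energy bound is essential.

## II. Problem Formulation

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\operatorname{col}(B)$ for the column space and $[a;b]$ for vertical concatenation. We set $\operatorname{sym}(X)=(X+X^\top)/2$.

Trajectories are defined on intervals $[0,t_1)$ with $0<t_1\le\infty$. States are locally absolutely continuous, internal inputs are continuous, and control inputs are measurable and locally bounded.

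### B. Individual Subsystems

**Definition 1 (Subsystem).** A subsystem is described by
$$\dot x_i=A_iz_i+B_i(u_i+\gamma_i),\qquad z_i=\mathcal Z_i(x_i,w_i).\tag{1}$$
Here $x_i\in\mathbb R^{n_i}$ is the state, $u_i\in\mathbb R^{m_i}$ the control input, $w_i$ the internal input and $\gamma_i$ the matched perturbation. Both $x_i$ and $w_i$ are measured. The *model* $P_i=[A_i\;B_i]$ is unknown.

**Assumption 1 (Dictionary).** The map $\mathcal Z_i$ is known and locally Lipschitz. Its $\nu_i\ge1$ entries are linearly independent functions, so its values span $\mathbb R^{\nu_i}$.

**Assumption 2 (Perturbation).** The admissible perturbations are the measurable signals with $|\gamma_i(t)|\le\bar\gamma_i$, where $\bar\gamma_i>0$ is known.

The nonlinearities need not be matched, and the coupling weights are part of $A_i$. A bounded state-dependent perturbation is covered by evaluating it along the trajectory.

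### C. Interconnected Network

**Definition 2 (Network).** A network consists of $N$ subsystems (1), where $w_i$ stacks the states $x_j$ of the neighbors $j\in N_i\subseteq\{1,\dots,N\}\setminus\{i\}$.

We omit the index $i$ until Section IV.

### D. Emulation

A set of models is *regular* if it is compact and all its input matrices have rank $m$.

Consider a controller that reads $x$, $w$ and a command $u^*$, and produces $u$. We identify it with the set $\mathcal I$ of quadruples $(x,w,u^*,u)$ that it allows, and call any such set an *interface*. It cannot depend on $P$ or $\gamma$. Nothing else is required, not even causality.

**Definition 3 (Emulation).** A model set $\Sigma$ *emulates* $\Sigma'$ if there is an interface $\mathcal I$ with the following property. For each $P\in\Sigma$ there is $P'=[A'\;B']\in\Sigma'$ such that, for every admissible $\gamma$, these statements about $(x,w,u^*)$ are equivalent:

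- there is $u$ such that $(x,w,u^*,u)\in\mathcal I$ and (1) holds;
- $\dot x=A'z+B'u^*$.

**Remark 1 (Transfer of Guarantees).** Behind the interface, the perturbed plant has exactly the trajectories of one fixed unperturbed model in $\Sigma'$. Suppose an ideal controller, generating $u^*$ from $(x,w)$, achieves some property for all models in $\Sigma'$. It then achieves that property on the perturbed plant. This covers stability, safety, tracking and performance bounds, however they were proved. If $\Sigma$ emulates itself, we say that rejection is *lossless*.

### E. ISM Control

Given $L=[C\;F]\in\mathbb R^{m\times(n+\nu)}$, consider
$$\sigma=Cx+\zeta,\quad \dot\zeta=Fz-u^*,\quad \zeta(0)=-Cx(0),\quad u=u^*+u^{\rm ISM}.\tag{2}$$
For a known model, the choice $CB=I$, $F=-CA$ is the classical design [2]. Whenever $CB$ is invertible, define $\pi_L(P)=[A_L\;B_L]$ by
$$B_L=B(CB)^{-1},\qquad A_L=A-B_L(CA+F).\tag{3}$$
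Note that $CB_L=I$ and $CA_L=-F$.

## III. Data-Driven Framework

### A. Emulation for General Model Sets

We first show that (2) realizes $\pi_L$. At its discontinuities, the function $k$ below may take any value in the closed unit ball, so all Filippov solutions are included. The general case adapts the ideas of unmixing sets [17] and multiple switching surfaces [18].

**Lemma 1 (Motion in Sliding Mode).** Let $\Sigma$ be compact, with $CB$ invertible on $\Sigma$. Let $c_1\ge\|(CB)^{-1}(CA+F)\|$ and $c_2\ge\|I-(CB)^{-1}\|$ on $\Sigma$, and put $\delta=\bar\gamma+c_1|z|+c_2|u^*|$. There are $\rho\ge1$ and a function $k$ with $|k|\le1$ such that (2), with
$$u^{\rm ISM}=-\rho\,\delta\,k(\sigma),\tag{4}$$
makes $\Sigma$ emulate $\pi_L(\Sigma)$, with $P'=\pi_L(P)$.

If some $\Lambda$ satisfies $\operatorname{sym}(\Lambda CB)\succ0$ on $\Sigma$, one can use the unit vector law
$$k(\sigma)=\frac{\Lambda\sigma}{|\Lambda\sigma|},\qquad \rho\ge\max_{\Sigma}\frac{\|\Lambda CB\|}{\lambda_{\min}(\operatorname{sym}(\Lambda CB))}.\tag{5}$$

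*Proof.* From (1) and (2), $\dot\sigma=CB(u^{\rm ISM}+d)$, where
$$d=\gamma+(CB)^{-1}(CA+F)z+\big(I-(CB)^{-1}\big)u^*,\qquad |d|\le\delta .$$
If $\sigma\equiv0$, then $u^{\rm ISM}=-d$ almost everywhere, and (1) becomes $\dot x=A_Lz+B_Lu^*$. Conversely, every trajectory of this model has $\sigma\equiv0$ and is produced by $u^{\rm ISM}=-d$, which (4) allows. It remains to show that $\sigma$ cannot leave zero.

Under (5), the variable $s=\Lambda\sigma$ satisfies
$$s^\top\dot s\le\big(\|\Lambda CB\|-\rho\lambda_{\min}(\operatorname{sym}(\Lambda CB))\big)\delta|s|\le0,$$
so $s\equiv0$.

In general, write $CB=\Xi O$ with $\Xi\succ0$ and $O$ orthogonal. By compactness, $h_1I\preceq\Xi\preceq h_2I$ on $\Sigma$, with $h_1>0$. Fix $a>\sqrt{h_2/h_1}$. Choose orthogonal matrices $O_0,\dots,O_{q-1}$ such that every orthogonal matrix is within $1/2$ of one of them. Set $\rho=2$ and
$$k(\sigma)=O_{j\bmod q}^\top\,\sigma/|\sigma|\quad\text{for } a^j<|\sigma|<a^{j+1},\ j\in\mathbb Z.$$
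Fix a plant and let $V=\frac12\sigma^\top\Xi^{-1}\sigma$. On every $q$-th shell we have $\|O-O_{j\bmod q}\|\le1/2$, and there
$$\dot V=\sigma^\top O(u^{\rm ISM}+d)\le-\delta|\sigma|+\delta|\sigma|=0.$$
Such a shell contains the nonempty band $a^{2j}/(2h_1)<V<a^{2j+2}/(2h_2)$, which $V$ therefore cannot cross upwards. These bands accumulate at zero, so $V\equiv0$. ∎

Our first main result is the converse.

**Theorem 1 (Necessity of Integral Sliding Modes).** Let $\Sigma$ be compact and convex with nonempty interior, and let $\Sigma'$ be regular. Then $\Sigma$ emulates $\Sigma'$ if and only if there is $L=[C\;F]$ such that
$$CB\text{ is invertible on }\Sigma\quad\text{and}\quad\pi_L(\Sigma)\subseteq\Sigma'.\tag{6}$$
Moreover, every emulating interface determines such an $L$ for which all closed-loop trajectories of all $P\in\operatorname{int}\Sigma$ satisfy
$$C\big(x(t)-x(0)\big)+\int_0^t(Fz-u^*)\,ds=0.\tag{7}$$

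*Proof.* Sufficiency is Lemma 1. For necessity, fix an emulating interface $\mathcal I$.

*Step 1: $P'$ is feedback equivalent to $P$.* Take any $x_0$, $w_0$ and $u_0$. The solution of $P'$ from $x_0$ with $w\equiv w_0$ and $u^*\equiv u_0$ is also a trajectory of $P$. By continuity at $t=0$,
$$(A'-A)\mathcal Z(x_0,w_0)+B'u_0\in\operatorname{col}(B).$$
By Assumption 1, $\operatorname{col}(B)$ contains the columns of $A'-A$ and of $B'$. Since $B'$ has rank $m$, so does $B$, and
$$A'=A+BK,\qquad B'=BH,\qquad H\text{ invertible}.\tag{8}$$
Put $\ell(P)=[-H^{-1}K\;\;H^{-1}]$. Along every closed-loop trajectory,
$$u^*=\ell(P)[z;u+\gamma].\tag{9}$$

*Step 2: Indistinguishable plants receive the same command.* Let $P,\tilde P\in\Sigma$. Suppose $\dot x=P[z;v]=\tilde P[z;\tilde v]$, where $v$ and $\tilde v$ are continuous and $|\tilde v-v|\le\bar\gamma$. We claim that
$$\ell(P)[z;v]=\ell(\tilde P)[z;\tilde v].\tag{10}$$
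Define $u^*$ by the left-hand side. Then $(x,w,u^*)$ is a trajectory of $P'$. Definition 3 with $\gamma=0$ gives $(x,w,u^*,u)\in\mathcal I$, and $u=v$ almost everywhere because $B$ is injective. The same quadruple is a closed-loop trajectory of $\tilde P$ under $\gamma=\tilde v-v$. Now (9) and continuity give (10).

*Step 3: Rank-one changes.* Let $P$ and $\tilde P=P+e\lambda^\top$ lie in $\Sigma$, where $\lambda=[\lambda_z;\lambda_v]$ and $\lambda_v\ne0$. We claim that
$$\ell(\tilde P)r=\ell(P)r\quad\text{whenever }\lambda^\top r=0.\tag{11}$$
First let $r=[\mathcal Z(x_0,w_0);v_0]$ be orthogonal to $\lambda$. Run $P$ from $x_0$ with $w\equiv w_0$ and
$$v=v_0-\lambda_v\lambda_z^\top\big(z-z(0)\big)/|\lambda_v|^2 .$$
Then $\lambda^\top[z;v]\equiv0$, so (10) applies with $\tilde v=v$. At $t=0$ it gives (11) for this $r$. The span of these vectors $r$ projects onto $\mathbb R^\nu$ and contains $\{0\}\times\lambda_v^\perp$. It therefore equals $\lambda^\perp$.

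*Step 4: $\ell$ is affine.* Fix $P_0\in\operatorname{int}\Sigma$. Choose a basis $\lambda_1,\dots,\lambda_{\nu+m}$ of $\mathbb R^{\nu+m}$ whose vectors have positive last coordinates, and let $r_1,\dots,r_{\nu+m}$ be the dual basis. For small $\varepsilon$, the models
$$P=P_0+\sum_je_j\lambda_j^\top,\qquad|e_j|<\varepsilon,$$
form a neighborhood of $P_0$ inside $\Sigma$. By (11), changing $e_i$ does not affect $\ell(P)r_j$ for $j\ne i$. Thus $(\ell(P)-\ell(P_0))r_j=\psi_j(e_j)$ for some functions $\psi_j$ with $\psi_j(0)=0$.

Take $i\ne j$, which is possible since $\nu+m\ge2$, and take $\theta\in(0,1]$. Apply (11) at $P=P_0+e\lambda_i^\top$, with the change $h(\theta\lambda_i+\lambda_j)^\top$ and the vector $r=r_i-\theta r_j$. This gives
$$\psi_i(e+\theta h)=\psi_i(e)+\theta\,\psi_j(h)$$
whenever $|e|$, $|h|$ and $|e+\theta h|$ are less than $\varepsilon$.

The case $e=0$, $\theta=1$ shows that all the $\psi_j$ coincide. The cases $\theta=1$ and $e=0$ then show that this function is additive and positively homogeneous on the ball. Hence it is the restriction of a linear map $C$, and $\ell(P)=\ell(P_0)+C(P-P_0)$ near $P_0$. Since $\operatorname{int}\Sigma$ is connected, there are constant matrices $C$, $F$, $F_u$ with
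$$\ell(P)=CP+[F\;\;F_u]\quad\text{on }\operatorname{int}\Sigma .$$

*Step 5: $F_u=0$.* Let $P\in\operatorname{int}\Sigma$, and choose $\varepsilon>0$ with $\tilde P=[A\;\;B/(1+\varepsilon)]\in\operatorname{int}\Sigma$. Apply (10) with a constant $v$ satisfying $\varepsilon|v|\le\bar\gamma$, and with $\tilde v=(1+\varepsilon)v$. The terms $C\dot x+Fz$ cancel, leaving $F_uv=0$. Hence $F_u=0$.

*Step 6: Conclusion.* On $\operatorname{int}\Sigma$ we now have $\ell(P)=[CA+F\;\;CB]$. So $CB=H^{-1}$ and $P'=\pi_L(P)$. Equation (9) reads $u^*=C\dot x+Fz$, which is (7).

By Step 1, $\Sigma$ is regular. Therefore $(CB)^{-1}=(B^\top B)^{-1}B^\top B'$ is bounded on $\operatorname{int}\Sigma$. The interior is dense in $\Sigma$ and $\Sigma'$ is closed, so (6) follows by continuity. ∎

### B. Data-Driven Design of the Sliding Variable

We collect $\mathcal T$ samples from the *perturbed* subsystem. The recorded values of $\dot x$, $z$ and $u$ are the columns of $\mathbf X^+$, $\mathbf Z$ and $\mathbf U$. With $\mathbf D=[\mathbf X^+;\mathbf Z;\mathbf U]$, the true model satisfies
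$$[I\;\;{-P}](\mathbf D-\mathbf E)=0$$
for an unknown error matrix $\mathbf E$. Measurement and differentiation errors enter its first two blocks. The perturbation acting during the experiment enters its last block.

**Assumption 3 (Energy Bound).** A matrix $\Omega$ with $\mathbf E\mathbf E^\top\preceq\Omega$ is known.

Set $G=\mathbf D\mathbf D^\top-\Omega$ and
$$\Psi_G(P)=[I\;\;{-P}]\,G\,[I\;\;{-P}]^\top,\qquad\Sigma(G)=\{P:\Psi_G(P)\preceq0\}.$$
The true model lies in $\Sigma(G)$, which is exactly the set of consistent models [6, Proposition 1]. We use two partitions,
$$G=\begin{bmatrix}G_x&G_{xr}\\G_{rx}&G_r\end{bmatrix}=\begin{bmatrix}G_s&G_{su}\\G_{us}&G_u\end{bmatrix},$$
where $G_x$ is $n\times n$ and $G_u$ is $m\times m$. The *state block* $G_s$ involves neither the recorded inputs nor the bound on their errors.

**Definition 4 (Data Richness).** A symmetric matrix $G$ is *rich* if $G_r\succ0$, $G_s$ is invertible, and
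$$Q:=G_{xr}G_r^{-1}G_{rx}-G_x\succ0,\qquad S:=G_u-G_{us}G_s^{-1}G_{su}\prec0 .$$

The conditions on $G_r$ and $Q$ are the usual ones making $\Sigma(G)$ bounded with nonempty interior. The next lemma interprets the others. Its first two parts are standard [4], [6].

**Lemma 2 (Consistent Models).** Let $G_r\succ0$ and $Q\succ0$, and put $\hat P=[\hat A\;\hat B]=G_{xr}G_r^{-1}$.

(a) $\Sigma(G)=\{\hat P+Q^{1/2}\Delta G_r^{-1/2}:\|\Delta\|\le1\}$.

(b) $[p;-b]^\top G[p;-b]\le0$ if and only if $b=P^\top p$ for some $P\in\Sigma(G)$. The corresponding $\Delta$ can be taken of rank at most one.

(c) $G$ is rich if and only if $\Sigma(G)$ is regular.

*Proof.* Completing the square gives $\Psi_G(P)=(P-\hat P)G_r(P-\hat P)^\top-Q$, which proves (a). Similarly,
$$[p;-b]^\top G[p;-b]=|G_r^{1/2}(b-\hat P^\top p)|^2-|Q^{1/2}p|^2.$$
This is nonpositive exactly when a contraction $\Delta^\top$ maps $Q^{1/2}p$ to $G_r^{1/2}(b-\hat P^\top p)$. Rank one suffices for this, which proves (b).

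By (a), some $P\in\Sigma(G)$ annihilates a vector $r$ if and only if
$$r^\top(G_r^{-1}-\hat P^\top Q^{-1}\hat P)r\ge0.$$
The matrix in parentheses is the trailing $(\nu+m)\times(\nu+m)$ block of $G^{-1}$. Taking $r=[0;v]$, we see that $\Sigma(G)$ is regular if and only if the trailing $m\times m$ block of $G^{-1}$ is negative definite. That block is invertible exactly when $G_s$ is, and it then equals $S^{-1}$. This proves (c). ∎

For rich $G$, define the *canonical* coefficients
$$\boxed{\,L=[C\;F]=G_{us}G_s^{-1}.\,}\tag{12}$$
Identification regresses $\dot x$ on $(z,u)$. Formula (12) instead regresses $u$ on $(\dot x,z)$, after subtracting the error bound from the Gram matrix.

**Theorem 2 (Lossless ISM Control).** Let $G$ be rich, let $L$ be given by (12), and let $\Sigma$ be any regular set. The following are equivalent.

(i) $\Sigma$ emulates $\Sigma(G)$.

(ii) For every $P\in\Sigma$ and every $p$ with $p^\top B=0$,
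$$[p;-A^\top p]^\top G_s\,[p;-A^\top p]\le0.\tag{13}$$

(iii) $CB$ is invertible on $\Sigma$, and $\pi_L(\Sigma)\subseteq\Sigma(G)$.

In particular, $\Sigma(G)$ emulates itself. If $m<n$, then (12) is the only matrix satisfying (6) with $\Sigma=\Sigma'=\Sigma(G)$.

*Proof.* (iii)⇒(i) is Lemma 1.

(i)⇒(ii). Step 1 of Theorem 1 uses no assumption on $\Sigma$, so (8) holds. If $p^\top B=0$, then $p^\top B'=0$ and $p^\top A'=p^\top A$. The left-hand side of (13) therefore equals $p^\top\Psi_G(P')p\le0$.

(ii)⇒(iii). By the definitions of $L$ and $S$, all $\xi\in\mathbb R^{n+\nu}$ and $y\in\mathbb R^m$ satisfy
$$[\xi-L^\top y;\,y]^\top G\,[\xi-L^\top y;\,y]=\xi^\top G_s\xi+y^\top Sy.\tag{14}$$

Suppose $y^\top CB=0$ with $y\ne0$. Take $p=C^\top y$ and $\xi=[p;-A^\top p]$. The right-hand side of (14) is negative, by (13) and $S\prec0$. The first $n$ entries of $\xi-L^\top y$ vanish, so the left-hand side is positive, by $G_r\succ0$. This contradiction shows that $CB$ is invertible.

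Now take any $q\in\mathbb R^n$ and set
$$y=-B_L^\top q,\qquad p=q+C^\top y,\qquad\xi=[p;-A^\top p].$$
Then $p^\top B=q^\top(B-B_LCB)=0$, and (3) gives $\xi-L^\top y=[q;-A_L^\top q]$. Hence (13) and (14) yield
$$q^\top\Psi_G(\pi_L(P))\,q=\xi^\top G_s\xi+y^\top Sy\le0,$$
which proves (iii).

For $P\in\Sigma(G)$, the left-hand side of (13) is $p^\top\Psi_G(P)p\le0$. Thus $\Sigma(G)$ emulates itself.

*Uniqueness.* The matrix $G$ has $n$ negative and $\nu+m$ positive eigenvalues. Since $S\prec0$, the block $G_s$ has $n-m$ negative and $\nu+m$ positive eigenvalues. For $m<n$ it is indefinite and nonsingular, so the vectors $\xi$ with $\xi^\top G_s\xi=0$ span $\mathbb R^{n+\nu}$.

Let $\tilde L=[\tilde C\;\tilde F]$ satisfy (6), and let $\xi=[p;-a]$ be such a vector. Lemma 2(b) provides $P\in\Sigma(G)$, with $\Delta$ of rank at most one, such that $p^\top B=0$ and $A^\top p=a$. The model $\tilde P=\pi_{\tilde L}(P)$ satisfies the same two equations, so $p^\top\Psi_G(\tilde P)p=0$. Since $\Psi_G(\tilde P)\preceq0$,
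$$0=\Psi_G(\tilde P)p=[I\;\;{-\tilde P}]\,[G_s\xi;\,LG_s\xi].$$
Multiply by $\tilde C$ and use $\tilde C[I\;\;{-\tilde P}]=[\tilde L\;\;{-I}]$. This gives $(\tilde L-L)G_s\xi=0$ for a spanning set of vectors $\xi$. Hence $\tilde L=L$. ∎

**Remark 2 (On the Residual).** The residual anticipated in [1] does not vanish, since in general $\pi_L(P)\ne P$. With (12), it only replaces the true model by another consistent one, for which the ideal controller is already certified.

### C. Comparison of Experiments

We now compare two data sets with the same dictionary and dimensions. The second may come from another experiment or from a simulator.

To relate emulation to concrete objectives, we define a *half-space task* as a tuple $(x_0,w_0,p,c)$. An input *solves* it for a model if the unperturbed trajectory from $x_0$, with $w\equiv w_0$, satisfies $p^\top(x(t)-x_0)\le ct$ for all small $t\ge0$.

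**Theorem 3 (Comparison Theorem).** Let $G$ and $G'$ be rich. The following are equivalent.

(i) There is $\tau>0$ such that
$$\tau G_s\succeq G_s'.\tag{15}$$

(ii) $\Sigma(G)$ emulates $\Sigma(G')$.

If $\mathcal Z$ is onto, as it is for linear subsystems, they are also equivalent to the following.

(iii) Every half-space task that one constant input solves for all models in $\Sigma(G')$ can be solved for each model in $\Sigma(G)$, by an input that may depend on the model.

When (15) holds, emulation is achieved by the canonical coefficients $[C'\;F']$ of $G'$ and the unit vector law (5) with
$$\Lambda=R^\top R\,(C'\hat B)^{-1}.\tag{16}$$
Here $R$ consists of the last $m$ columns of $G_r^{-1/2}$, and $\hat B$ is computed from $G$.

*Proof.* By Theorem 2 and Lemma 2(b), statement (ii) is equivalent to the implication
$$\xi^\top G_s\xi\le0\ \Longrightarrow\ \xi^\top G_s'\xi\le0 .$$
If $m=n$, then $G_s\succ0$, so both this implication and (i) hold. If $m<n$, then $G_s$ has a negative eigenvalue. The S-lemma [19] then says that the implication holds if and only if $\tau G_s\succeq G_s'$ for some $\tau\ge0$. Since $G_s'$ has a positive eigenvalue, $\tau\neq0$. Thus (i)⇔(ii).

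We next verify (16). By Theorem 2, the matrix $C'B=C'\hat B+C'Q^{1/2}\Delta R$ is invertible whenever $\|\Delta\|\le1$. With $W=R(C'\hat B)^{-1}C'Q^{1/2}$,
$$\det(C'B)=\det(C'\hat B)\det(I+W\Delta).$$
This forces $\|W\|<1$. Otherwise, choose unit vectors $a,b$ with $Wb=\|W\|a$. The contraction $\Delta=-ba^\top/\|W\|$ would give $(I+W\Delta)a=0$. Consequently,
$$\Lambda C'B=R^\top(I+W\Delta)R,\qquad\operatorname{sym}(\Lambda C'B)\succeq(1-\|W\|)R^\top R\succ0,\tag{17}$$
and Lemma 1 applies.

The implication (ii)⇒(iii) follows from Definition 3 with $\gamma=0$.

Suppose that (ii) fails and $\mathcal Z$ is onto. By Theorem 2, there are $P\in\Sigma(G)$ and $p$ with $p^\top B=0$ such that $a=A^\top p$ lies outside the compact convex set
$$\mathcal A=\{A'^\top p:\ P'\in\Sigma(G'),\ p^\top B'=0\}.$$
Choose $z_0=\mathcal Z(x_0,w_0)$ and $c$ with $a^\top z_0>c>\max_{a'\in\mathcal A}a'^\top z_0$, where $\max\emptyset=-\infty$. The function $p^\top(A'z_0+B'u)$ is affine in $P'$ and in $u$, and $\Sigma(G')$ is compact and convex. Sion's minimax theorem [20] therefore gives
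$$\inf_u\max_{P'\in\Sigma(G')}p^\top(A'z_0+B'u)=\max_{a'\in\mathcal A}a'^\top z_0<c .$$
So one constant input solves $(x_0,w_0,p,c)$ for all of $\Sigma(G')$. For $P$, every input gives $p^\top\dot x=a^\top z>c$ near $t=0$. Hence (iii) fails. ∎

**Remark 3 (Perturbations During the Experiment).** Rich data sets with the same state block emulate each other. Once richness holds, recording the perturbation exactly would therefore bring no advantage for emulation.

This can be used constructively. Form $G'$ from $G$ by replacing $G_u$ with $LG_{su}-\eta I$, where $0<\eta\le\lambda_{\min}(-S)$. Then $G'\succeq G$ and $S'=-\eta I$. Thus $G_r'\succ0$ and $G'$ has the inertia of $G$, so $G'$ is rich. The ideal controller need only be designed for the smaller set $\Sigma(G')$, whose formula does not involve the input block of $\Omega$.

## IV. Compositional Framework

For a network, emulation is defined as in Definition 3, with a single interface that may read all states and commands and set all inputs. Such centralization gains nothing.

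**Theorem 4 (Compositional Result).** Consider a network with any topology, and let all $G_i$ and $G_i'$ be rich. Then $\prod_i\Sigma(G_i)$ emulates $\prod_i\Sigma(G_i')$ if and only if (15) holds for each $i$. In that case, the local controllers of Theorem 3 achieve the emulation.

In particular, a property of the state trajectories can be enforced for all consistent networks under all admissible perturbations if and only if it can be enforced for all consistent networks without perturbations.

*Proof.* The equivalence in Definition 3 holds for every continuous $w_i$. It thus holds when $w_i$ consists of neighboring states, which proves sufficiency.

For necessity, note that $(x_i,w_i,u_i^*)$ can take any value at $t=0$. Step 1 of Theorem 1, applied to the $i$-th equation, gives (8) for every $P_i\in\Sigma(G_i)$ and some $P_i'\in\Sigma(G_i')$. This implies (13) for $G_i'$, and Theorems 2 and 3 give (15).

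For the last statement, take $G_i'=G_i$ and use Remark 1. Its other direction holds because $\gamma=0$ is admissible. ∎

We now specialize to the subsystems of [1],
$$\dot x_i=A_{1i}x_i+D_iw_i+B_i\big(u_i+\Theta_i\mathcal M_i(x_i)+\gamma_i\big),\tag{18}$$
where $A_{1i}$, $D_i$, $B_i$ and $\Theta_i$ are all unknown. The dictionary is $\mathcal Z_i=[x_i;w_i;\mathcal M_i(x_i)]$. Let $F_{Mi}$ be the columns of the canonical $F_i$ that multiply $\mathcal M_i$. Let $T_i$ be the matrix of the linear map
$$[\dot x_i;x_i;w_i;\mathcal M_i;u_i]\mapsto[\dot x_i;x_i;w_i;u_i-F_{Mi}\mathcal M_i].$$

**Corollary 1 (Global Stability of the Network).** Consider (18) with rich $G_i$. Suppose there are $\Phi_i\succ0$, $Y_i$ and $\kappa_i,\mu_i,\tau_i>0$ such that, for all $i$,
$$\begin{bmatrix}\kappa_i\Phi_i&-\Phi_i&0&-Y_i^\top\\-\Phi_i&0&0&0\\0&0&\mu_iI&0\\-Y_i&0&0&0\end{bmatrix}\preceq\tau_iT_iG_iT_i^\top,\qquad\lambda_{\max}(\Phi_i)\sum_{j:\,i\in N_j}\frac1{\mu_j}<\kappa_i.\tag{19}$$
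Then the canonical ISM controllers, with
$$u_i^*=Y_i\Phi_i^{-1}x_i+F_{Mi}\mathcal M_i(x_i),$$
make $x=0$ globally exponentially stable, uniformly over all admissible perturbations.

*Proof.* We omit $i$. By (3), the block of $A_L$ that multiplies $\mathcal M$ is
$$B\Theta-B_L(CB\Theta+F_M)=-B_LF_M .$$
The sliding mode thus replaces the unknown $\Theta$ by the known $-F_M$, and $u^*$ cancels the nonlinearity exactly. Writing $A_L=[\bar A\;\;\bar D\;\;{-B_LF_M}]$, the closed loop is
$$\dot x=(\bar A+B_LY\Phi^{-1})x+\bar Dw .$$
Let $\Pi=[I\;\;{-\bar A}\;\;{-\bar D}\;\;{-B_L}]$, so that $\Pi T=[I\;\;{-\pi_L(P)}]$. Multiplying the LMI in (19) by $\Pi$ and $\Pi^\top$, and using Theorem 2, gives
$$2\operatorname{sym}(\bar A\Phi+B_LY)+\kappa\Phi+\mu\bar D\bar D^\top\preceq0 .$$
By Young's inequality, $V=x^\top\Phi^{-1}x$ satisfies $\dot V\le-\kappa V+|w|^2/\mu$.

Now sum over the subsystems and use $|x_i|^2\le\lambda_{\max}(\Phi_i)V_i$. The second condition in (19), which is the small-gain condition of [1], shows that $\sum_iV_i$ decays exponentially. ∎

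The small-gain condition belongs only to this choice of ideal controller. Any other design for the consistent networks may be used, as follows.

**Algorithm 1 (Data-Driven Design).**

1. For each subsystem, collect data in the presence of perturbations, form $G_i$ and check richness.
2. Compute $L_i$ from (12) and $\Lambda_i$ from (16).
3. Design $u^*$ for the unperturbed sets $\Sigma(G_i)$, or for the smaller sets of Remark 3.
4. Apply (2), (4) and (5) locally.

## V. Discussion

### A. Scalability Analysis

Each interface needs $m_i$ integrators and a few operations on matrices of size $n_i+\nu_i+m_i$. No optimization is required, since (17) and Lemma 2(a) give explicit bounds for $\rho$, $c_1$ and $c_2$. For bounded dictionary sizes, the total cost of the interfaces is linear in $N$.

### B. Conservatism Analysis

Theorems 3 and 4 are exact for energy bounds, which are usually adopted for computational convenience. They also have a structural advantage. By Theorem 1, the following negative results apply to every controller.

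**Proposition 1 (Other Noise Bounds).**

(a) Let $m<n$ and $J=[0;I_m]\in\mathbb R^{n\times m}$. Let $\|\cdot\|_\bullet$ be a unitarily invariant norm, scaled to agree with $\|\cdot\|$ on rank-one matrices. The sets
$$\Sigma_\beta=\{P:\|P-[0\;\;\beta J]\|_\bullet\le1\}$$
emulate themselves for all $\beta>1$ if and only if $\|\cdot\|_\bullet$ is the spectral norm.

(b) Let $n=2$ and $m=1$. Let $\Sigma$ consist of the models whose columns each lie within $\varepsilon$ of the corresponding column of $[\hat A\;\hat b]$, where $0<\varepsilon<|\hat b|$. Then $\Sigma$ does not emulate itself.

For $[\mathbf Z;\mathbf U]=I$, these are the consistent sets under a norm bound and under a sample-wise bound on the error in $\mathbf X^+$.

*Proof.* (a) For the spectral norm, $\Sigma_\beta=\Sigma(G)$, where $G$ is rich with $G_r=I$ and $Q=I$. Theorem 2 applies, and (12) gives $C=\beta J^\top/(\beta^2-1)$ and $F=0$.

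Conversely, suppose every $\Sigma_\beta$ emulates itself. By Theorem 1, some $\pi_L$ maps $\Sigma_\beta$ into itself. The set $\Sigma_\beta$ lies in the spectral ball $\Sigma(G)$ and contains all its models with $\operatorname{rank}\Delta\le1$. The uniqueness proof in Theorem 2 uses only those models, so $L$ is canonical.

Take $P=[A\;\;\beta J]\in\Sigma_\beta$ with $J^\top A=0$. Then $\pi_L(P)=[A\;\;\beta J-J/\beta]$. Letting $\beta\downarrow1$, we obtain
$$J^\top A=0,\quad\|[A\;\;0]\|_\bullet\le1\quad\Longrightarrow\quad\|[A\;\;{-J}]\|_\bullet\le1 .$$
Let $\phi(j)$ be the norm of a matrix with $j$ singular values equal to one and the others zero. The implication says that $\phi(j)\le1$ gives $\phi(j+m)\le1$ for $0\le j\le\min(n-m,\nu)$. Unitarily invariant norms are monotone in the singular values. Induction therefore gives $\phi(\min(n,\nu+m))\le1$, and hence $\|\cdot\|_\bullet=\|\cdot\|$.

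(b) Suppose (6) holds with $\Sigma'=\Sigma$. Let $a$ be the first column of $A$, which ranges over a disk. The first column of $A_L$ lies in that disk, on the line $a+\mathbb Rb$, and on the fixed line $\{y:Cy=-F_1\}$, where $F_1$ is the first entry of $F$. If $a+\mathbb Rb$ is tangent to the disk at $a$, then $a$ itself must lie on the fixed line. Two different directions $b$ thus place four points of a circle on one line, which is impossible. ∎

### C. Limitations

The guarantees concern the state and the command $u^*$. They do not preserve constraints on the physical input $u$, which contains the switching term. Online measurement noise, sampling, unmatched external perturbations and state-dependent input matrices are not treated. For unmatched nonlinearities, we transfer any available ideal design, but do not assert that a globally stabilizing one exists.

## VI. Analytical Case Study

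Let $n=2$, $m=1$ and $\mathcal Z(x)=x$. Consider three samples with
$$[\mathbf Z;\mathbf U]=I_3,\qquad\mathbf X^+=[\bar A\;\;\bar b]=\begin{bmatrix}0&1&0\\2&0&1\end{bmatrix},\qquad\Omega=\operatorname{diag}(\varepsilon^2,\varepsilon^2,0,0,g^2).$$
Here $\varepsilon=0.1$, and $g\in[0,1)$ bounds the perturbation during the experiment. Denote the resulting matrix by $G^{(g)}$. One finds
$$G_r=\operatorname{diag}(1,1,1-g^2),\quad Q=\varepsilon^2I+\frac{g^2}{1-g^2}\bar b\bar b^\top,\quad S=1-g^2-\frac1{1-\varepsilon^2}.$$
So $G^{(g)}$ is rich for every $g<1$. The canonical sliding variable does not depend on $g$:
$$\sigma(t)=\frac{x_2(t)-x_2(0)-2\int_0^tx_1\,ds}{1-\varepsilon^2}-\int_0^tu^*\,ds.\tag{20}$$

The set $\Sigma(G^{(0)})$ is the spectral ball of radius $\varepsilon$ around $[\bar A\;\bar b]$. The gain $K=[-3\;\;{-2}]$ stabilizes this whole ball. Indeed, the squared Frobenius norm of $(\mathrm j\omega I-\bar A-\bar bK)^{-1}$ is $(2\omega^2+6)/(1+\omega^2)^2\le6$. Also $\|[I;K]\|^2=14$, and $\varepsilon\sqrt{84}<1$.

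Now let $g=0.9$. The consistent set contains $[\bar A\;\;\beta\bar b]$ for every $\beta\in[1/1.9,\,10]$. For $\beta=0.6$, the loop $u=Kx$ is unstable even without perturbations. Nevertheless, (15) holds with $\tau=1$, so $\Sigma(G^{(0.9)})$ emulates the much smaller set $\Sigma(G^{(0)})$. With (20), the same gain $u^*=Kx$ makes every consistent plant globally exponentially stable under all admissible perturbations.

The factor $1-\varepsilon^2$ is needed for losslessness. Omitting it gives the certainty-equivalent design $C=\bar b^\top$. That design maps the consistent input vector $[\varepsilon\sqrt{1-\varepsilon^2};\,1-\varepsilon^2]$ to $[\varepsilon/\sqrt{1-\varepsilon^2};\,1]$, which lies outside the ball.

## VII. Conclusion

For rich data with energy-bounded errors, the separation between ideal control and matched perturbation rejection survives without loss. The canonical sliding variable turns every consistent perturbed plant into a consistent unperturbed one. On the interior of the consistent set, only integral sliding modes can do this. Emulation between experiments is decided by an LMI on the state data, and the local tests are exact for networks. Quantifying the unavoidable loss under other noise bounds, and treating sampled or output measurements, remain open.
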